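# Noise-robust quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the number of PDE solves needed to compute the expected information gain of an experiment with small noise level $\sigma$. For Gevrey regular forward maps with $p$-summable derivative bounds, the sparse tensor quasi-Monte Carlo (QMC) method of Kaarnioja and Schillings has error $\mathcal O(N^{-1+\delta})$ after $N$ solves. The available bound on its constant is exponential in $\sigma^{-2}$. Under the same assumptions, we construct an estimator with root-mean-square error at most
$$C_\delta\,(N/\sigma)^{\delta}\min\{N^{-1/2},\ \sigma^{-1}N^{-1/p}\}\qquad\text{for every }\delta>0,$$
independently of the parameter dimension and without truncating the data domain. In particular, any fixed accuracy costs $\sigma^{-o(1)}$ solves. The estimator uses a very large digital net on which the forward map can be extrapolated from few nodes. Lower bounds show that the exponents are optimal along every scaling $\sigma=N^{-t}$, $t>0$.

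## 1 Introduction

When measurements are costly, it pays to decide in advance which ones to take. Bayesian experimental design ranks the candidates by their expected information gain (EIG), the mutual information between parameter and data. We consider experiments modeled by partial differential equations (PDEs) with many uncertain parameters. Each evaluation of the forward map is then a PDE solve, and we measure cost by the number of solves.

Accurate experiments are the hardest to assess. If the prior is replaced by a probability measure with $N$ atoms, the information gain cannot exceed $\log N$. The true value for $k$ observations with noise level $\sigma$ can be $k\log(1/\sigma)-\mathcal O(1)$, so such a replacement needs at least of the order of $\sigma^{-k}$ nodes. We show that the number of solves can be far smaller, and we determine how convergence rate and noise dependence trade against each other.

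### 1.1 Literature overview

Our starting point is the work of Kaarnioja and Schillings [11]. They assume Gevrey regularity of order $\beta$ with a $p$-summable sequence, where $p<1/\beta$ and $p\le2/3$. Their main result [11, Theorem 8.3 and Corollary 8.4] is the rate $N^{-1+\delta}$ for a sparse tensor product of lattice rules on a truncated data domain. The constant does not depend on the parameter dimension, but the analysis involves factors $\exp(c/\sigma^2)$. Their conclusions leave the dependence on the noise covariance and the data dimension to future work.

Bartuska et al. [3] include discretization errors in a multilevel QMC method. Bartuska, Liu and Tempone [4] obtain higher-order rates in fixed dimension using medians of randomized nets. Chen, Helin, Hyvönen and Suzuki [6], building on [9], count forward solves as we do. They approximate the evidence by a Gaussian mixture with one component per solve, which removes the truncation and admits higher-order rules. Higher-order convergence at a *fixed* noise level is therefore known; see also [11, Appendix B]. However, these mixtures are subject to the $\log N$ ceiling above.

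Robustness to small noise has mainly been pursued through Laplace approximations [5, 17]. That theory concerns a fixed parameter dimension and a posterior concentrating at a nondegenerate point. It does not apply when there are more parameters than observations.

Our point sets come from coding theory. Random subcubes were used to decode low-degree polynomials by Bafna, Srinivasan and Sudan [2], and Amireddy et al. [1] proved their sampling property by hypercontractivity. We apply this idea to the binary digits of the parameters. Other borrowed tools are credited where they are used.

### 1.2 Outline of the paper

Our contributions are as follows.

- We prove the bound in the abstract for every $p<1/\beta$, with no rank or identifiability condition (Theorem 7.2). In particular, the rate $N^{-1+\delta}$ of [11] is attained with a constant $\mathcal O(\sigma^{-p/(2-p)-\delta})$.
- We obtain the error $\mathcal O(\sigma^{-4}N^{-1/p+\delta})$ independently of both the parameter and the data dimension (Theorem 7.5).
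- For derivative bounds decaying like $j^{-a}$ and $\sigma=N^{-t}$, we show that the minimal error is $N^{-\max\{1/2,\,a-t\}+o(1)}$ (Corollary 8.2).
- We show that the cost $\sigma^{-o(1)}$ is impossible for deterministic methods. For nonadaptive randomized methods, it cannot be lowered to a power of $\log(1/\sigma)$ (Theorem 8.3).

Sections 2–4 introduce the design problem, the point sets and the assumptions. Section 5 contains the regularity analysis and Section 6 treats the inner integral. The upper and lower bounds are proved in Sections 7 and 8. Two technical lemmata are deferred to Appendix A.

### 1.3 Notations and preliminaries

We use standard multi-index notation and write $\{1:m\}=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$. For a probability measure $\mu$, we write $\mu(f)=\int f\,\mathrm d\mu$, and we denote the inner product and norm of $L^2(\mu;\mathbb R^k)$ by $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. The uniform distribution on $\Theta_s=[-\frac12,\frac12]^s$ is $\pi$. Finally, $Z$ is a standard Gaussian vector with density $\varphi$, independent of everything else.

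## 2 Problem setting

Let $G:\Theta_s\times\Xi\to\mathbb R^k$, where $\Xi$ is the set of designs. The data are
$$G(\theta,\xi)+\Gamma^{1/2}Z,\qquad\theta\sim\pi,$$
with $\Gamma$ symmetric positive definite. For any probability measure $\mu$ and bounded measurable $\mathbb R^k$-valued $F$, define
$$\rho_{\mu,F}(y)=\mu\big(\varphi(y-F)\big),\qquad \mathcal E_\mu(F)=-\int_{\mathbb R^k}\rho_{\mu,F}\log\rho_{\mu,F}\,\mathrm dy-\frac k2\log(2\pi\mathrm e).$$
This is the mutual information between $\theta\sim\mu$ and $F(\theta)+Z$. We omit the subscript $\mu$ when it is the prior, so that
$$\mathrm{EIG}(\xi)=\mathcal E\big(\Gamma^{-1/2}G(\cdot,\xi)\big).$$

Put $\Psi(x)=-\mathbb E\log\rho_{\mu,F}(x+Z)$ and
$$w_{\mu,F}(\theta)=\nabla\Psi(F(\theta))=-\mathbb E\big[Z\log\rho_{\mu,F}(F(\theta)+Z)\big],\tag{2.1}$$
where the second equality is Gaussian integration by parts. The next lemma identifies $w_{\mu,F}$ as the gradient of $\mathcal E_\mu$. Its last part is a form of the Wasserstein continuity of entropy, cf. [16].

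**Lemma 2.1.** *Let $F$ and $D$ be bounded, with $\|F\|\le M$ pointwise and $M\ge1$. Let $w=w_{\mu,F}$. Then:*

1. $-\frac12M^2\|D\|_\mu^2\le\mathcal E_\mu(F+D)-\mathcal E_\mu(F)-\langle w,D\rangle_\mu\le\frac12\|D\|_\mu^2$;
2. $\|w\|\le2M$ *pointwise,* $\|w\|_\mu\le\sqrt k$, *and* $\mu(\mathrm e^{\|w\|^2/4})\le2^{k/2}$;
3. $|\mathcal E_\mu(F+D)-\mathcal E_\mu(F)|\le\sqrt k\,\|D\|_\mu$ *and* $0\le\mathcal E_\mu(F)\le k\log(1+M)$.

*Proof.* Let $\rho=\rho_{\mu,F}$ and $Y=F(\theta)+Z$. Differentiation gives
$$-\nabla\log\rho(y)=y-\mathbb E[F|Y=y]=\mathbb E[Z|Y=y],\qquad-\nabla^2\log\rho(y)=I-\mathrm{Cov}(F|Y=y).\tag{2.2}$$
Hence $(1-M^2)I\preceq\nabla^2\Psi\preceq I$. Moreover,
$$\mathcal E_\mu(F+D)-\mathcal E_\mu(F)=\mu\big(\Psi(F+D)-\Psi(F)\big)-D_{\rm KL}(\rho_{\mu,F+D}\|\rho).$$
By joint convexity, the divergence lies in $[0,\frac12\|D\|_\mu^2]$. Taylor's formula for $\Psi$ proves part 1.

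By (2.2), $w=\mathbb E[\mathbb E[Z|Y]\,|\,\theta]=F-\mathbb E[\mathbb E[F|Y]\,|\,\theta]$, and Jensen's inequality gives part 2.

Part 1 implies
$$\frac{\mathrm d}{\mathrm dt}\mathcal E_\mu(F+tD)=\langle w_{\mu,F+tD},D\rangle_\mu.\tag{2.3}$$
Together with part 2, this gives the first claim of part 3. The second holds because mutual information is nonnegative and Gaussians maximize entropy for a given covariance. ∎

## 3 Quasi-Monte Carlo integration

Fix $m\in\mathbb N$. For $j\in\{1:s\}$ and $i\in\mathbb N$, draw $\epsilon_{j,i}\in\{\pm1\}$ and $h(j,i)\in\{1:m\}$ uniformly and independently. Define $\boldsymbol t(z)\in\Theta_s$ by
$$t_j(z)=\sum_{i\ge1}2^{-i-1}\epsilon_{j,i}\,z_{h(j,i)},\qquad z\in\{\pm1\}^m.\tag{3.1}$$
These $2^m$ points form a digitally shifted digital net in base 2 whose generating matrices have one nonzero entry per row. Each point is uniformly distributed on $\Theta_s$. We use this net because $\boldsymbol t(z)$ is *linear in $z$ over the reals*.

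We need the two-function form of Bonami's inequality.

**Lemma 3.1** (cf. [15, Chapter 10]). *Let $(\epsilon_i,\epsilon_i')$ be finitely many independent pairs of uniform signs with $\mathbb E\epsilon_i\epsilon_i'=r\in[0,1]$. Then $\mathbb E[f(\epsilon)g(\epsilon')]\le\|f\|_{L^{1+r}}\|g\|_{L^{1+r}}$ for all real-valued $f,g$.*

By martingale convergence, the inequality extends to bounded measurable functions of countably many signs. Replacing $\epsilon'$ by $-\epsilon'$ covers the correlation $-r$.

The digit pairs $(\epsilon_{j,i}z_{h(j,i)},\epsilon_{j,i}z'_{h(j,i)})$ are independent and have correlation $z\cdot z'/m$. Thus, for bounded measurable $f,g$ on $\Theta_s$,
$$\mathbb E\big[f(\boldsymbol t(z))\,g(\boldsymbol t(z'))\big]\le\|f\|_{L^{1+r}(\pi)}\|g\|_{L^{1+r}(\pi)},\qquad r=\frac{|z\cdot z'|}m.\tag{3.2}$$

## 4 Model problem

We use [11, Assumption 4.1] together with the condition $p<1/\beta$ from the main theorem there. Our $\sigma^2$ is the $\mu_{\min}$ of [11].

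**Assumption 4.1.** Let $C\ge1$, $\beta\ge1$ and $0<p<1/\beta$. Let $b=(b_j)_{j\ge1}$ be nonnegative with $B:=\sum_jb_j^p<\infty$.

- (A1) The prior is uniform on $\Theta_s$.
- (A2) $\|\partial_\theta^\nu G(\theta,\xi)\|\le C(|\nu|!)^\beta b^\nu$ for all $\theta\in\Theta_s$, $\xi\in\Xi$ and $\nu\in\mathbb N_0^s$.
- (A3) $\Gamma\succeq\sigma^2I$ with $0<\sigma\le1$.

We call $G$ *admissible* if it satisfies (A2). Elliptic PDEs with affine-parametric coefficients and bounded linear observations are the standard example [7, 11]. We set
$$\kappa=1/p-\beta>0,\qquad M=C/\sigma.$$

A *solve* at $\theta$ returns $G(\theta,\xi)$ for all $\xi$, since the designs are different observations of one PDE solution. An algorithm chooses its nodes and its estimates of $\mathrm{EIG}(\xi)$ by measurable, possibly randomized rules. It is *nonadaptive* if the nodes do not depend on $G$. Its *error* is the supremum, over admissible $G$ and $\xi\in\Xi$, of the root-mean-square error.

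All algorithms that we construct are nonadaptive and use the same nodes for every design. We therefore suppress $\xi$ until Section 8.

### 4.1 Decomposing the parameter domain

Fix an integer $1\le d\le m$. Divide the $j$th edge of $\Theta_s$ into $J_j=\max\{1,\lceil b_jd^{1/p}\rceil\}$ equal parts. This gives $J=\prod_jJ_j$ congruent boxes $T_1(\Theta_s),\dots,T_J(\Theta_s)$, where each $T_i$ is a diagonal scaling followed by a translation. Since $\log(1+x)\le x^p/p$ for $x\ge0$,
$$J\le\prod_j(1+b_jd^{1/p})\le\mathrm e^{Bd/p}.\tag{4.1}$$
Each $G\circ T_i$ satisfies (A2) with $\tilde b_j=b_j/J_j$ in place of $b_j$, and
$$\tilde b_j\le\min\{b_j,d^{-1/p}\},\qquad\sum_j\tilde b_j\le Bd^{1-1/p}.\tag{4.2}$$
Hence $G\circ T_i$ differs on $\Theta_s$ from its Taylor polynomial of degree $d-1$ at the origin by at most
$$\sum_{|\nu|=d}\frac{C(d!)^\beta\tilde b^\nu}{2^d\,\nu!}=C(d!)^{\beta-1}\Big(\frac12\sum_j\tilde b_j\Big)^d\le C\Big(\frac{B}{2d^\kappa}\Big)^d.\tag{4.3}$$

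## 5 Parametric regularity

We use (A2) in two ways: to extrapolate $G$ along the net, and to build a surrogate that serves as a control variate.

### 5.1 Extrapolation along the net

For $\mathfrak u\subseteq\{1:m\}$, let $z^{\mathfrak u}$ equal $-1$ on $\mathfrak u$ and $1$ elsewhere. The truncated anchored decomposition (cf. [13]) of $f:\{\pm1\}^m\to\mathbb R^k$ is
$$\mathcal Af(z^{\mathfrak u})=\sum_{\mathfrak v\subseteq\mathfrak u,\ |\mathfrak v|<d}\ \sum_{\mathfrak w\subseteq\mathfrak v}(-1)^{|\mathfrak v|-|\mathfrak w|}f(z^{\mathfrak w}).$$
Set $\widehat G(i,z)=\mathcal A(G\circ T_i\circ\boldsymbol t)(z)$.

**Lemma 5.1.** *All $J2^m$ values $\widehat G(i,z)$ are determined by at most $J(\mathrm em/d)^d$ solves, and*
$$\|\widehat G(i,z)-G(T_i\boldsymbol t(z))\|\le\eta:=C\Big(\frac{\mathrm eBm}{d^{1+\kappa}}\Big)^d.$$

*Proof.* The operator $\mathcal A$ uses $\sum_{\ell<d}\binom m\ell\le(\mathrm em/d)^d$ values. In the supremum norm, $\mathrm{id}-\mathcal A$ has norm at most $1+2^{d-1}(\mathrm em/d)^d\le(2\mathrm em/d)^d$.

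Without the restriction $|\mathfrak v|<d$, the formula returns $f$ by Möbius inversion. The inner sum is a mixed difference of order $|\mathfrak v|$, so $\mathcal A$ reproduces polynomials in $z$ of degree less than $d$. As $\boldsymbol t$ is linear, the Taylor polynomial in (4.3) composed with $\boldsymbol t$ is such a polynomial. Applying $\mathrm{id}-\mathcal A$ to the remainder proves the claim. ∎

### 5.2 Mean-square approximation

We combine Legendre coefficient estimates in the style of [7] with the iterated Monte Carlo projection of [18, 12].

**Lemma 5.2.** *For $n,R\in\mathbb N$, there is a random surrogate $\widetilde G$, built from $2nRJ$ nonadaptive solves, with $\|\widetilde G\|\le C$ pointwise and*
$$\mathbb E\|G-\widetilde G\|_\pi^2\le2A^2n^{1-2/p}+2\eta^2+2^{-R}C^2.$$
*The constant $A$ depends only on $C,B,\beta,p$.*

*Proof.* It suffices to approximate each $g=G\circ T_i$ using $2nR$ solves. Let $P_\nu$ be the orthonormal Legendre polynomials on $\Theta_s$. By Rodrigues' formula and integration by parts,
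$$\|\pi(gP_\nu)\|\le\sup\|\partial^\nu g\|\prod_j\frac{\sqrt{2\nu_j+1}\,\nu_j!}{(2\nu_j+1)!}\le a_\nu:=C(|\nu|!)^\beta\tilde b^\nu.$$
For $1\le\ell<d$, (4.2) gives $\ell\tilde b_j^p/2\le\frac12$. Since $(1-x)^{-1}\le\mathrm e^{2x}$ on $[0,\frac12]$,
$$\sum_{|\nu|=\ell}(\tilde b^\nu)^p\le(2/\ell)^\ell\prod_j(1-\ell\tilde b_j^p/2)^{-1}\le(2\mathrm e^B/\ell)^\ell.$$
As $\beta p<1$, it follows that
$$\sum_{|\nu|<d}a_\nu^p\le C^p\Big(1+\sum_{\ell\ge1}(2\mathrm e^B\ell^{\beta p-1})^\ell\Big)=:A^p<\infty.$$

Let $\Lambda$ consist of the $n$ indices with $|\nu|<d$ and largest $a_\nu$, or of all such indices if there are fewer. Let $\Pi$ be the corresponding orthogonal projection. The omitted indices with $|\nu|<d$ satisfy $a_\nu\le An^{-1/p}$, and those with $|\nu|\ge d$ are controlled by (4.3). Therefore
$$\|g-\Pi g\|_\pi^2\le A^2n^{1-2/p}+\eta^2.$$

Put $\omega=|\Lambda|^{-1}\sum_{\nu\in\Lambda}P_\nu^2$ and $g_0=0$. With fresh independent samples $\theta^{(l)}\sim\omega\,\mathrm d\pi$ at each step, define
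$$g_{r+1}=g_r+\sum_{\nu\in\Lambda}\frac{P_\nu}{2n}\sum_{l=1}^{2n}\frac{(g-g_r)(\theta^{(l)})\,P_\nu(\theta^{(l)})}{\omega(\theta^{(l)})}.$$
Given $g_r$, this has mean $\Pi g$ and total variance at most $\frac{|\Lambda|}{2n}\|g-g_r\|_\pi^2$. Thus
$$\mathbb E\|g-g_{r+1}\|_\pi^2\le\|g-\Pi g\|_\pi^2+\tfrac12\mathbb E\|g-g_r\|_\pi^2,$$
and $g_R$ satisfies the claimed bound. Projecting its values onto the ball of radius $C$ does not increase the error. ∎

## 6 QMC error for the inner integral

Let $Q$ be the equal-weight rule with the $J2^m$ nodes $T_i\boldsymbol t(z)$, and let $\overline Q$ be the average of $n$ independent copies of $Q$. We regard these rules as probability measures on their labeled nodes, so that $\widehat G$ is a function on the nodes.

We have $\mathbb EQ(f)=\pi(f)$ and $Q(f)^2\le Q(f^2)$. Consequently,
$$\mathbb E|\overline Q(f)-\pi(f)|\le\min\{n^{-1/2}\|f\|_\pi,\ 2\pi(|f|)\}.\tag{6.1}$$
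For concentrated likelihoods, the following bound is much stronger.

**Lemma 6.1.** *Let $F:\Theta_s\to\mathbb R^k$ be measurable with $\|F\|\le M$. Then*
$$\chi_F^2:=\int\frac{(\rho_{\overline Q,F}-\rho_F)^2}{\rho_F}\,\mathrm dy\quad\text{satisfies}\quad\mathbb E\chi_F^2\le\frac Vn,\qquad V:=2\exp\Big(\frac{2k^2\log^2(1+M)}m\Big).$$

*Proof.* Let $u(y)=\sup_{x\in[-M,M]^k}\varphi(y-x)$. Integrating coordinatewise gives
$$\int u\le U:=(1+M)^k,\qquad\int\sqrt u\le(3+3M)^k.\tag{6.2}$$
Fix $y$ and put $f=\varphi(y-F)$. Let $\mathbb E_r$ denote the average over $z,z'\in\{\pm1\}^m$, with $r=|z\cdot z'|/m$. By (3.2) and Jensen's inequality,
$$\mathbb E\,Q(f)^2\le\mathbb E_r\Big(\frac1J\sum_i\|f\circ T_i\|_{L^{1+r}(\pi)}\Big)^2\le\mathbb E_r\|f\|_{L^{1+r}(\pi)}^2\le\mathbb E_r\big[\rho_F(y)^{2-\vartheta}u(y)^\vartheta\big],$$
where $\vartheta=2r/(1+r)\in[0,1]$. Hölder's inequality gives $\int\rho_F^{1-\vartheta}u^\vartheta\le U^\vartheta\le U^{2r}$. Since $z\cdot z'$ is a sum of $m$ independent signs,
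$$\int\frac{\mathbb E\,\rho_{Q,F}^2}{\rho_F}\,\mathrm dy\le\mathbb E_rU^{2r}\le2\cosh^m\Big(\frac{2\log U}m\Big)\le V.$$
Averaging $n$ independent unbiased copies divides the variance by $n$. ∎

## 7 Sparse cubature for the double integral

We first pass from the inner integral to the information gain. Part (a) below follows the argument of [6, Lemma 1]. Part (b) shows that a control variate works for this nonlinear functional with no quadratic remainder.

**Lemma 7.1.** *Let $F_0,F_1$ be fixed measurable maps bounded by $M$, and let $\lambda=\sqrt{8\log(2^{3+k/2}n)}$. Write $\Delta(F)=\mathcal E_{\overline Q}(F)-\mathcal E(F)$. Then*

(a) $\mathbb E|\Delta(F_1)|\le\big(2k\log(3+3M)+4\big)\sqrt{V/n}$;

(b) $\mathbb E|\Delta(F_1)-\Delta(F_0)|\le(\lambda+2+\sqrt V)\,n^{-1/2}\|F_1-F_0\|_\pi$.

*Proof.* (a) With $\rho=\rho_{F_1}$ and $\bar\rho=\rho_{\overline Q,F_1}$, we have
$$\Delta(F_1)=-\int(\bar\rho-\rho)\log\rho-D_{\rm KL}(\bar\rho\|\rho).$$
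The divergence is at most $\log(1+\chi_{F_1}^2)\le\chi_{F_1}$. By the Cauchy–Schwarz inequality, the integral is at most $\chi_{F_1}(\mathbb EW^2)^{1/2}$ in modulus, where $W=-\log\rho(Y)\ge0$ and $Y\sim\rho$.

By (6.2), $\mathbb E\,\mathrm e^{W/2}=\int\sqrt\rho\le(3+3M)^k$. Markov's inequality gives $\mathbb P(W>2k\log(3+3M)+x)\le\mathrm e^{-x/2}$, whence
$$(\mathbb EW^2)^{1/2}\le2k\log(3+3M)+\sqrt8.\tag{7.1}$$
Now apply Lemma 6.1.

(b) Put $D=F_1-F_0$ and $F_t=F_0+tD$, which is bounded by $M$ for $t\in[0,1]$. Let $w=w_{F_t}$ and $\bar w=w_{\overline Q,F_t}$. By (2.3),
$$\frac{\mathrm d}{\mathrm dt}\Delta(F_t)=(\overline Q-\pi)(w\cdot D)+\langle\bar w-w,D\rangle_{\overline Q}.\tag{7.2}$$

For the first term, Lemma 2.1(2) and $x\le8\mathrm e^{x/8}$ give
$$\pi\big(\|w\|^2\mathbf 1_{\|w\|>\lambda}\big)\le8\cdot2^{k/2}\mathrm e^{-\lambda^2/8}=1/n.$$
Apply the first bound in (6.1) on $\{\|w\|\le\lambda\}$. On the complement, apply the second bound and the Cauchy–Schwarz inequality. The first term of (7.2) thus has mean modulus at most $(\lambda+2)n^{-1/2}\|D\|_\pi$.

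For the second term, let $\rho,\bar\rho$ now correspond to $F_t$. By (2.1), the term equals
$$-\mathbb E_{\theta\sim\overline Q,\,Z}\Big[(Z\cdot D(\theta))\,\log\frac{\bar\rho}{\rho}(F_t(\theta)+Z)\Big].$$
Its modulus is therefore at most
$$\|D\|_{\overline Q}\Big(\int\bar\rho\log^2\frac{\bar\rho}\rho\Big)^{1/2}\le\|D\|_{\overline Q}\,\chi_{F_t},$$
because $x\log^2x\le(x-1)^2$ for $x>0$. Since $\mathbb E\|D\|_{\overline Q}^2=\|D\|_\pi^2$, Lemma 6.1 bounds its mean by $\|D\|_\pi\sqrt{V/n}$. Integrating (7.2) over $t$ proves (b). ∎

Let $F,\widehat F,\widetilde F$ be $\Gamma^{-1/2}$ times $G,\widehat G,\widetilde G$, with $\widetilde G$ independent of the nets. Our two estimators are
$$\mathcal S_1=\mathcal E_{\overline Q}(\widehat F),\qquad\mathcal S_2=\mathcal E_{\overline Q}(\widehat F)-\mathcal E_{\overline Q}(\widetilde F)+\mathcal E(\widetilde F).$$

We convert mean errors into root-mean-square errors by a median. If $\mathbb E|\mathcal S-\mathrm{EIG}|\le\varepsilon$, then the median of five independent copies of $\mathcal S$ errs by more than $x$ with probability at most $10(\varepsilon/x)^3$. Integrating this tail bound shows that its root-mean-square error is at most $4\varepsilon$.

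**Theorem 7.2.** *Let Assumption 4.1 hold. For $N\in\mathbb N$, put*
$$L=16+\log(N/\sigma),\qquad\Omega=\exp\Big(\frac{L\log\log L}{\log L}\Big).$$
*There is a nonadaptive algorithm with at most $N$ solves whose estimate of the EIG satisfies*
$$\text{R.M.S. error}\le\Omega^{c}\min\{N^{-1/2},\ \sigma^{-1}N^{-1/p}\}.$$
*The constant $c$ depends only on $k,C,B,\beta,p$. In particular, $\Omega^c\le C_\delta(N/\sigma)^\delta$ for every $\delta>0$, with $C_\delta$ independent of $s$, $N$, $\sigma$ and $\Gamma$.*

*Proof.* Since $\Omega\ge L\ge16$, constants and powers of $L$ can be absorbed into $\Omega^c$. We let $c$ change from line to line. Choose
$$d=\lceil c_1L/\log L\rceil,\qquad m=d\lceil\log L\rceil^2,\qquad R=\lceil3L/p\rceil.$$

*Extrapolation error.* We have $d\ge c_1\sqrt L$. We may therefore fix $c_1\ge4/(\kappa p)$ so large that $\mathrm eB\lceil\log L\rceil^2d^{-\kappa}\le L^{-\kappa/4}$ for all $L\ge16$. Then
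$$\eta\le C\mathrm e^{-L/p}\le C\sigma N^{-1/p}.\tag{7.3}$$

*Variance.* Since $m\ge L\log L$ and $\log(1+M)\le cL$, we have $V\le2\exp(cL/\log L)\le\Omega^c$.

*Cost.* By (4.1),
$$J(\mathrm em/d)^d\le\exp\big(d\,(B/p+1+2\log\lceil\log L\rceil)\big)\le\Omega^c.$$
By Lemmata 5.1 and 5.2, five copies of either estimator need at most $n\Omega^{c_2}$ solves for some constant $c_2$. Take $n=\lfloor N\Omega^{-c_2}\rfloor$.

*Total error.* If $n=0$, return zero. The error is then at most $k\log(1+M)\le cL$, while the minimum in the theorem is at least $N^{-1/p}\ge\Omega^{-c_2/p}$. The claim follows in this case.

Otherwise $N\Omega^{-c_2}/2\le n\le N$. By Lemma 2.1(3), Lemma 5.1 and (7.3),
$$|\mathcal E_{\overline Q}(\widehat F)-\mathcal E_{\overline Q}(F)|\le\sqrt k\,CN^{-1/p}.$$
Up to this error, $\mathcal S_1-\mathrm{EIG}$ equals $\Delta(F)$, and $\mathcal S_2-\mathrm{EIG}$ equals $\Delta(F)-\Delta(\widetilde F)$. Lemma 5.2 and (7.3) give
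$$\mathbb E\|F-\widetilde F\|_\pi^2\le c\,\sigma^{-2}n^{1-2/p}.\tag{7.4}$$
Applying Lemma 7.1, with part (b) used conditionally on $\widetilde F$, we obtain
$$\mathbb E|\mathcal S_1-\mathrm{EIG}|\le\Omega^cN^{-1/2},\qquad\mathbb E|\mathcal S_2-\mathrm{EIG}|\le\Omega^c\sigma^{-1}N^{-1/p}.$$
Take the median of five copies of the estimator with the smaller bound. ∎

A minimum is bounded by any weighted geometric mean, which gives the following.

**Corollary 7.3.** *For all $\vartheta\in[0,1]$ and $\delta>0$, the algorithm of Theorem 7.2 satisfies*
$$\text{R.M.S. error}\le C_\delta\,\sigma^{-\vartheta-\delta}N^{-1/2-\vartheta(1/p-1/2)+\delta}.$$
*The choice $\vartheta=p/(2-p)$ gives $C_\delta\,\sigma^{-p/(2-p)-\delta}N^{-1+\delta}$.*

Throughout the range $p\le2/3$ of [11], the noise factor in the last bound is at most $\sigma^{-1/2-\delta}$.

*Remark 7.4.* The theorem counts solves and treats the integrals of known functions in $\mathcal S_1,\mathcal S_2$ as exact. For fixed $k$, these integrals can be approximated well enough using polynomially many (in $N/\sigma$) evaluations of $\widehat F$ and $\widetilde F$. Indeed, Lemma 6.1 holds for independent samples from any $\mu$ with $V=(1+M)^k$, since $\mu(f^2)\le u\rho_{\mu,F}$. Hence Lemma 7.1(a) holds for them too. The entropy of the resulting finite mixture is an expectation whose variance is controlled by (7.1). We do not claim that this post-processing is subpolynomial in $1/\sigma$, or that it matches the operation count of [11] at fixed $\sigma$.

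At the price of a larger power of $\sigma^{-1}$, the dependence on the data dimension can also be removed.

**Theorem 7.5.** *Under Assumption 4.1, there is a nonadaptive algorithm with at most $N$ solves and error at most $C_\delta\,\sigma^{-4}N^{-1/p+\delta}$ for every $\delta>0$. The constant $C_\delta$ depends only on $\delta,C,B,\beta,p$.*

*Proof.* Choose $d,m,R,n$ as above, but with $L=16+\log N$. Neither these choices nor (7.4) involve $k$. If $n=0$, return zero. Then $N$ is bounded by a constant, and $\mathrm{EIG}\le M^2/2$ by Lemma 2.1(1) applied at the zero map.

Otherwise draw independent $\theta^{(l)}\sim\pi$, put $D=F-\widetilde F$, and use
$$\mathcal S_3=\mathcal E(\widetilde F)+\frac1n\sum_{l=1}^nw_{\widetilde F}(\theta^{(l)})\cdot D(\theta^{(l)}).$$
By Lemma 2.1 and (7.4),
$$\mathbb E|\mathcal S_3-\mathrm{EIG}|\le2Mn^{-1/2}\,\mathbb E\|D\|_\pi+\tfrac12M^2\,\mathbb E\|D\|_\pi^2\le c\,(\sigma^{-2}n^{-1/p}+\sigma^{-4}n^{1-2/p}).$$
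Since $1-2/p\le-1/p$, the median of five copies has the claimed error. ∎

## 8 Lower bounds

In this section we assume
$$b_j\ge c_0j^{-a}\quad\text{for all }j,\qquad a>\beta,\quad0<c_0\le1.\tag{8.1}$$
We consider two settings:

- (I) arbitrary adaptive algorithms, with any finite design set;
- (II) nonadaptive algorithms, with a single design.

In either setting, let $\mathrm{err}(N,\sigma)$ be the smallest error attainable with $N$ solves for $\Gamma=\sigma^2I$, in the worst case over $s$ and the permitted design sets. All our examples have only one nonzero data component, so we may take $k=1$. The proof of the next theorem uses the Gaussian average-case technique, cf. [10].

**Theorem 8.1.** *In both settings, for every $t>0$ there are $c_t,N_t>0$ such that*
$$\mathrm{err}(N,\sigma)\ge c_t\min\Big\{N^{-1/2},\ \frac{N^{-a}}{\sigma\sqrt{\log N}}\Big\}\qquad\text{for all }N\ge N_t\text{ and }0<\sigma\le N^{-t}.$$

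*Proof. Step 1: a family of admissible maps.* Take $q>a/t$, $\gamma$ and $\alpha\ne0$ from Lemma A.2. Put
$$\ell=\lceil(4N)^{1/q}\rceil,\qquad K=\ell^q\in[4N,2^{q+2}N],\qquad s=q\ell+1,\qquad b_*=c_0s^{-a}.$$
Then $\ell b_*\le1$, and $\sigma\le b_*/2$ for large $N$.

Split $\{2,\dots,s\}$ into $q$ blocks of size $\ell$. Let $\mathcal U$ consist of the $K$ sets formed by choosing one element from each block. The functions $\psi_{\mathfrak v}=12^{q/2}\prod_{j\in\mathfrak v}\theta_j$, $\mathfrak v\in\mathcal U$, are orthonormal. For $\mathfrak u\in\mathcal U$ and $x\in\mathbb R^{\mathcal U}$, define
$$F_{\mathfrak u,x}=\theta_1+\gamma\sum_{j\in\mathfrak u}\theta_j+\tau\sum_{\mathfrak v\in\mathcal U}x_{\mathfrak v}\psi_{\mathfrak v},\qquad\tau=\min\Big\{\frac{\alpha^2}{2000\sqrt K},\ \frac{b_*^q}{2\cdot12^{q/2}\sigma\lambda}\Big\},$$
where now $\lambda=\sqrt{2\log(200K)}$. The convex set
$$\mathcal K=\{x:\|x\|_\infty\le\lambda,\ \|x\|\le10\sqrt K\}$$
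has standard Gaussian measure at least $0.98$, by a union bound and Markov's inequality.

Let $x\in\mathcal K$. The derivative $\partial^\nu$ of $\sigma F_{\mathfrak u,0}$ is bounded by $\frac12b_*^{|\nu|}$ for every $\nu$, including $\nu=0$. The derivative of $\sigma\tau\sum x_{\mathfrak v}\psi_{\mathfrak v}$ vanishes for $|\nu|>q$. For $|\nu|\le q$, it has at most $\ell^{q-|\nu|}$ nonzero terms, and is bounded by $\frac12\ell^{q-|\nu|}b_*^q\le\frac12b_*^{|\nu|}$. Thus $\sigma F_{\mathfrak u,x}$ satisfies (A2).

In setting (I), take $\Xi=\mathcal U$ and $G(\cdot,\mathfrak u)=\sigma F_{\mathfrak u,x}$. In setting (II), take $G=\sigma F_{\mathfrak u,x}$.

*Step 2: sensitivity of the EIG.* The function $w_{F_{\mathfrak u,0}}$ depends only on $\theta_1$ and $(\theta_j)_{j\in\mathfrak u}$. Its inner product with $\psi_{\mathfrak v}$ is therefore $\alpha$ for $\mathfrak v=\mathfrak u$ and zero otherwise.

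For $x\in\mathcal K$, we have $\|F_{\mathfrak u,x}-F_{\mathfrak u,0}\|_\pi\le\alpha^2/200$. Lemma A.1 then gives $\|w_{F_{\mathfrak u,x}}-w_{F_{\mathfrak u,0}}\|_\pi\le|\alpha|/5$. By (2.3) and Bessel's inequality,
$$\|\nabla_x\mathcal E(F_{\mathfrak u,x})-\tau\alpha e_{\mathfrak u}\|\le\tau|\alpha|/5\qquad\text{on }\mathcal K,\tag{8.2}$$
where $e_{\mathfrak u}$ is the coordinate vector.

*Step 3: an unobserved direction.* Fix the internal randomness of the algorithm. Let $x$ be standard Gaussian, and let $\mathfrak u$ be uniform on $\mathcal U$ and independent of $x$. Each solve depends on $x$ only through one linear functional. Let $P$ be the orthogonal projection onto the common kernel of the functionals used.

In both settings, $P$ does not depend on $\mathfrak u$. Conditioning on one functional at a time shows that, given their values, $Px$ is standard Gaussian on the range of $P$. Moreover,
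$$\sum_{\mathfrak v\in\mathcal U}(1-\|Pe_{\mathfrak v}\|^2)\le N\le K/4.$$
Hence, given these values, $\|Pe_{\mathfrak u}\|^2\ge\frac12$ with probability at least $\frac12$. On this event, put
$$v=Pe_{\mathfrak u}/\|Pe_{\mathfrak u}\|,\qquad x'=x-2(x\cdot v)v.$$
Otherwise put $x'=x$. Then $(\mathfrak u,x')$ has the same law as $(\mathfrak u,x)$, and the algorithm returns the same estimate for both.

A standard Gaussian exceeds $\frac12$ in modulus with probability greater than $0.6$. So, with probability at least $0.3-0.04>\frac14$, we have simultaneously
$$\|Pe_{\mathfrak u}\|^2\ge\tfrac12,\qquad\|x-x'\|\ge1,\qquad x,x'\in\mathcal K.$$
In that case $v\cdot e_{\mathfrak u}\ge1/\sqrt2$. Integrating (8.2) along the segment from $x$ to $x'$ gives
$$|\mathcal E(F_{\mathfrak u,x})-\mathcal E(F_{\mathfrak u,x'})|\ge\tau|\alpha|\big(\tfrac1{\sqrt2}-\tfrac15\big)\ge\tau|\alpha|/2.$$

By the triangle inequality and equality in law, the absolute error multiplied by $\mathbf 1_{\mathcal K}(x)$ has mean at least $\tau|\alpha|/16$. Averaging over the internal randomness yields an admissible instance with at least this mean error. Since $K\asymp N$ and $b_*^q\asymp N^{-a}$, the theorem follows. ∎

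**Corollary 8.2.** *Let $b_j\asymp j^{-a}$ with $a>\beta$, and fix $k$. In both settings,*
$$\mathrm{err}(N,N^{-t})=N^{-\max\{1/2,\ a-t\}+o(1)}\qquad\text{for every }t>0.$$
*Moreover, if $\mathrm{err}(N,\sigma)\le c\,\sigma^{-\vartheta}N^{-r}$ for all $N$ and $\sigma$, then $r\le\frac12+\min\{\vartheta,1\}(a-\frac12)$.*

*Proof.* For the first claim, combine Theorem 8.1 with Theorem 7.2, letting $p\downarrow1/a$. The assumed bound then forces $r-\vartheta t\le\max\{\frac12,a-t\}$ for all $t>0$. Take $t=a-\frac12$, and then let $t\downarrow0$. ∎

Thus the whole family of exponents in Corollary 7.3 is optimal. No rate above $a$ is compatible with a constant that is polynomial in $\sigma^{-1}$.

Finally, we examine the cost of a fixed accuracy.

**Theorem 8.3.** *Assume (8.1), let $\Gamma=\sigma^2I$ with $\sigma$ sufficiently small, and consider a single design. Suppose that error at most $1$ is achieved for every $s$ with $N$ solves.*

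(a) *If the algorithm is deterministic, possibly adaptive, then $N\ge c\,\sigma^{-1/(a-1/2)}$.*

(b) *If it is randomized and nonadaptive, then $N\ge\exp\big(c\,(\log\frac1\sigma)^{1/(2a+4)}\big)$.*

*Proof.* In both parts, $b_*=c_0s^{-a}$.

(a) Let $s=2N$, and let $\theta^{(1)},\dots,\theta^{(N)}$ be the nodes used for $G=0$. A vertex $x$ of the polytope $\{x\in[-1,1]^s:x\cdot\theta^{(l)}=0\text{ for all }l\}$ has at least $N$ entries equal to $\pm1$. The admissible map $G=b_*x\cdot\theta$ gives the same output as $G=0$.

The entropy power inequality states that $\exp(2\,\mathrm{entropy})$ is superadditive over independent real random variables [8, Section 17.7]. For this $G$ it gives
$$\mathrm{EIG}\ge\tfrac12\log\Big(1+\frac{Nb_*^2}{2\pi\mathrm e\sigma^2}\Big).$$
The left-hand side must be at most $2$, which proves (a).

(b) Let $\Phi$ be the standard normal distribution function. For $x\in\mathbb R^{\{\pm1\}^s}$, put
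$$F_x(\theta)=8^s\sum_{v\in\{\pm1\}^s}x_v\prod_{j=1}^s\Phi(s^2v_j\theta_j).$$
Suppose $\|x\|_\infty\le s$. Cramér's inequality for Hermite functions gives $|\Phi^{(r)}|\le\sqrt{r!}$. Using also $y^r/\sqrt{r!}\le\mathrm e^{y^2/2}$, we get
$$|\partial^\nu F_x|\le s\,16^s\,\mathrm e^{s^4/(2b_*^2)}\,|\nu|!\,b_*^{|\nu|}.$$
Hence $\sigma F_x$ is admissible for $s=\lfloor c'(\log\frac1\sigma)^{1/(2a+4)}\rfloor$ with a small constant $c'>0$.

The set $\Theta'=\{\min_j|\theta_j|\ge s^{-5/4}\}$ has measure $1-o(1)$. On this set, $F_x$ is a convex combination of the numbers $8^sx_v$ in which $v=\operatorname{sign}\theta$ has weight at least $1-s\,\mathrm e^{-s^{3/2}/2}$. It is therefore within $1$ of $8^sx_{\operatorname{sign}\theta}$ for large $s$.

Conditioning on $\mathbf 1_{\Theta'}$ changes the mutual information by at most $\log2$. Both conditional information gains are $\mathcal O(s)$ by Lemma 2.1(3). The same lemma now gives
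$$\mathcal E(F_x)=\mathcal E_\mu(v\mapsto8^sx_v)+o(s),$$
where $\mu$ is uniform on $\{\pm1\}^s$.

We compare two laws for $x$. Under both, $\|x\|_\infty\le s$ with probability tending to one.

- Under the first, $x$ is standard Gaussian. With probability at least $1-2^{-s}$, the numbers $8^sx_v$ are $1$-separated. The mixture density is then at most $2^{1-s}$, so $\mathcal E(F_x)\ge s\log2-o(s)$.
- Under the second, $x_v=\epsilon_vg_{h(v)}$. Here $g$ is standard Gaussian in dimension $K=\lceil2^{s/2}\rceil$, and the signs $\epsilon_v$ and indices $h(v)$ are uniform and independent. There are at most $2K$ distinct values, so $\mathcal E(F_x)\le\frac s2\log2+o(s)$.

By Chebyshev's inequality, an algorithm with error at most $1$ distinguishes these laws with probability tending to one.

For fixed nodes, the data are a function of $Ox$, where $O$ has at most $N$ orthonormal rows and has columns $o_v$. Under the first law, $Ox\sim\mathcal N(0,I)$. Under the second, given $(\epsilon,h)$, we have $Ox\sim\mathcal N(0,I+H)$ with
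$$H=\sum_{v\ne v'}\epsilon_v\epsilon_{v'}\mathbf 1_{h(v)=h(v')}\,o_vo_{v'}^{\rm T},\qquad\mathbb E\|H\|_{\rm F}^2\le\frac2K\sum_{v,v'}\|o_v\|^2\|o_{v'}\|^2\le\frac{2N^2}K.$$
This is the second-moment calculation for sparse embeddings, cf. [14].

If $\|H\|_{\rm F}\le\frac12$, the divergence of $\mathcal N(0,I+H)$ from $\mathcal N(0,I)$ is at most $\frac12\|H\|_{\rm F}^2$. By Pinsker's inequality, their total variation distance is thus always at most $2\|H\|_{\rm F}$. If $N\le2^{s/5}$, the mean of this bound tends to zero uniformly in the nodes, a contradiction. ∎

## 9 Conclusions

Gevrey regularity alone makes the expected information gain computable with $\sigma^{-o(1)}$ solves at any fixed accuracy, uniformly in the parameter dimension. Rates above $\frac12$ necessarily cost a power of $\sigma^{-1}$, and Corollaries 7.3 and 8.2 identify that power.

Several questions remain open. The true size of the subpolynomial factor lies between the bounds of Theorems 7.2 and 8.3. Theorem 8.1 does not cover adaptive algorithms for a single design, and we claim no optimality when $\sigma$ is fixed. Our constants are not optimized, and a practical method would also require cheaper post-processing.

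## Appendix A Technical results

Throughout this appendix, $k=1$.

**Lemma A.1.** *If $|F_0|\le1$ and $F$ is bounded, then $\|w_F-w_{F_0}\|_\pi^2\le8\|F-F_0\|_\pi$.*

*Proof.* Let $\varepsilon=\|F-F_0\|_\pi$ and $h>0$, and let $D$ be bounded with $\|D\|_\pi=1$. By parts 1 and 3 of Lemma 2.1,
$$\begin{aligned}h\langle w_F,D\rangle_\pi&\ge\mathcal E(F+hD)-\mathcal E(F)-h^2/2\\&\ge\mathcal E(F_0+hD)-\mathcal E(F_0)-2\varepsilon-h^2/2\\&\ge h\langle w_{F_0},D\rangle_\pi-2\varepsilon-h^2.\end{aligned}$$
Taking $D$ proportional to $w_{F_0}-w_F$ gives $\|w_F-w_{F_0}\|_\pi\le h+2\varepsilon/h$. Minimize over $h$. ∎

**Lemma A.2.** *For infinitely many $q\in\mathbb N$ there is $\gamma\in(0,1/q]$ such that the function $F_\gamma=\theta_0+\gamma(\theta_1+\dots+\theta_q)$ on $\Theta_{q+1}$ satisfies $|F_\gamma|\le1$ and*
$$\alpha:=12^{q/2}\langle w_{F_\gamma},\theta_1\cdots\theta_q\rangle_\pi\ne0.$$

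*Proof.* For $0\le\gamma\le1/q$ we have $|F_\gamma|\le1$, and hence $|\log\rho_{F_\gamma}(y)+y^2/2|\le|y|+2$. It follows that
$$\Psi_\gamma(x)=-\int\varphi(y-x)\log\rho_{F_\gamma}(y)\,\mathrm dy$$
is entire. By dominated convergence, its derivatives converge locally uniformly to those of $\Psi_0$ as $\gamma\to0$.

The entire function $H(x)=\mathbb E\Psi_0(\theta_0+x)$ does not depend on $q$. Integrating by parts once in each of $\theta_1,\dots,\theta_q$ gives
$$\gamma^{-q}\,\mathbb E[\Psi_\gamma'(F_\gamma)\,\theta_1\cdots\theta_q]=\mathbb E\Big[\Psi_\gamma^{(q+1)}(F_\gamma)\prod_{j=1}^q\tfrac12\big(\tfrac14-\theta_j^2\big)\Big]\longrightarrow12^{-q}H^{(q+1)}(0)\qquad(\gamma\to0).$$
It therefore suffices to show that $H$ is not a polynomial. On the real line, $H(x)=x^2/2+\mathcal O(1+|x|)$, so a polynomial $H$ would have $H''\equiv1$. However, (2.2) gives $H''(0)=1-\mathbb E\operatorname{Var}(\theta_0\,|\,\theta_0+Z)<1$. ∎
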